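\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\kG}{\mathcal{G}}
\newcommand{\kE}{\mathcal{E}}
\newcommand{\kD}{\mathcal{D}}
\newcommand{\kN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\rem}[1]{\medskip\noindent{\it Remark #1.}}

\begin{document}

\title{\large\bf A Short Proof of Uniformly Honest Inference for\\
High-Dimensional Optimal Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Wang and Fu proposed a wild bootstrap for simultaneous inference on the
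coefficients of a sparse single-index treatment rule with an unknown link.
Their main theorem states that its coverage is asymptotically exact, uniformly
over sparse models. We give a short proof of this theorem, including the error
bound and the linear expansion on which it rests. Bernstein's inequality in
$L_2(\bbR)$ and an integration by parts control all the kernel estimators at a
fixed index. The estimated index is then rounded to a finite net. The proof
needs no chaining and no entropy bound for a class of smooth functions, and it
removes one of the original rate conditions. We also weaken the original
assumption on the density of the index, which no distribution satisfies as
written, and give examples that satisfy the weaker conditions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A personalized treatment rule recommends a treatment on the basis of a
patient's covariates. When there are more covariates than patients, one wants
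to know which groups of them affect the recommendation. This calls for
simultaneous confidence statements that remain valid when some effects are
small.

Several approaches are available. \citet{Jeng} debiased a Lasso estimator of
the interaction coefficients, \citet{Liang} treated nondifferentiable surrogate
losses, and \citet{Deng} debiased profile M-estimators. For high-dimensional
index models, \citet{Eftekhari} used elliptical symmetry to avoid estimating
the link, \citet{Cui} studied partially linear models, and \citet{Xu} analyzed
a kernel method under Gaussian design after screening on an independent sample.

The work closest to ours is \citet{WWF}, cited below as WWF. They estimate the
link, its derivative and the conditional mean of the covariates by kernel
smoothing along an estimated sparse index, all from one sample. They then debias
the index as in \citet{ZZ} and \citet{vdG}. Their main result, Theorem~3, says
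that the debiased estimator $\wt\beta$ and a bootstrap critical value
$c^*_{1-\alpha}$ are \emph{honest}: for a group $\kG$ of coordinates,
\[
\sup_{\|\beta_0\|_0\le s}\ \sup_{0<\alpha<1}
\Big|\Pr\Big(\sqrt n\max_{j\in\kG}|\wt\beta_j-\beta_{0j}|\le c^*_{1-\alpha}\Big)
-(1-\alpha)\Big|\to0 .
\]
Their proof is the only one we know. It uses twenty-five supporting lemmas.
Restricted strong convexity, the linear expansion and consistency of the
covariance estimator each have their own decomposition, and the nuisance
estimators are handled by repeated covering and chaining arguments.

We replace these arguments by one lemma about a fixed index and a fixed
direction. With bandwidth $h$, a kernel average is a sample mean in $L_2(\bbR)$,
and Bernstein's inequality puts it within $O(h^2)$ of its expectation. Applied
to a one-sided exponential kernel, the same bound controls the empirical process
at every smooth function of the index, including functions fitted to the data.
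The kernel estimators enter the score through a smooth function of five kernel
averages, so they can be treated together. What is left is a short calculation
with conditional expectations. The resulting expansion of the score gives both
the estimation error and the expansion of $\wt\beta$.

The individual devices are known. Splitting a semiparametric score into an
empirical process term and a second-order bias follows \citet{Andrews94} and
\citet{Newey}. Bounding an empirical process on a Hilbert ball by the
Cauchy--Schwarz inequality appears in \citet{Andrews91} and \citet{BM}. Rounding
a preliminary estimator is Le~Cam's idea \citep[Section~5.7]{vdV}. The analysis
of the Dantzig program follows \citet{CT} and \citet{BRT}, and the coupling of
the bootstrap with its oracle version follows \citet{BCCHK}. As in WWF, the last
step uses the Gaussian approximation theory of \citet{CCK13,CCK17} for sums of
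independent vectors. No result of WWF is used.

Our hypotheses are implied by those that WWF use, so their theorem is proved at
full strength. One of their hypotheses needs comment. It asks the density of the
index to be smooth on the whole line and bounded away from zero at the
observations, and no density has both properties. We do not exploit this
conflict. We work under a weaker condition, which allows the density to jump at
the ends of its support. We also allow an optional trimming weight, with which
the same proof covers Gaussian covariates and growing sparsity.

Section~\ref{sec:method} describes the procedure, Section~\ref{sec:theory}
states the results, and Section~\ref{sec:discuss} discusses their scope. The
conditions, proofs and examples are in the supplementary material that follows
the references.

\section{Methodology}\label{sec:method}

\subsection{The Semiparametric Model}

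The observations $(x_i,A_i,Y_i)$, $i\le n$, are i.i.d., with $x_i\in\bbR^p$,
$p\ge2$, and
\[
Y_i=g(x_i)+(A_i-1/2)f_0(x_i^T\beta_0)+\epsilon_i,\qquad \E(\epsilon_i\mid x_i)=0 .
\]
The treatment $A_i\in\{0,1\}$ is a fair coin independent of $(x_i,\epsilon_i)$.
The functions $g$ and $f_0$ are unknown, $\beta_{01}=1$, and
$\|\beta_0\|_0\le s$. The optimal rule assigns treatment $1$ when
$f_0(x^T\beta_0)>0$. Following \citet{Tian}, put $\wt Y_i=2(2A_i-1)Y_i$. Then
\[
\wt Y_i=f_0(x_i^T\beta_0)+\wt\epsilon_i,\qquad
\wt\epsilon_i=2(2A_i-1)\{\epsilon_i+g(x_i)\},\qquad \E(\wt\epsilon_i\mid x_i)=0 .
\]
The subscript $-1$ deletes the first coordinate. Vectors in $\bbR^{p-1}$ are
indexed by $2,\dots,p$, and $e_j$ is the $j$th coordinate vector.

\subsection{The Profiled Estimator}

Let $K$ be a kernel and $K_h(\cdot)=h^{-1}K(\cdot/h)$. Given $\beta$, put
$t_i=x_i^T\beta$ and $W_{il}(\tau)=K_h(\tau-t_l)/\sum_{l'\ne i}K_h(\tau-t_{l'})$.
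The leave-one-out estimators are
\[
\wh G_i=\sum_{l\ne i}W_{il}(t_i)\wt Y_l,\qquad
\wh G_i'=\sum_{l\ne i}W_{il}'(t_i)\wt Y_l,\qquad
\wh x_i=x_{i,-1}-\sum_{l\ne i}W_{il}(t_i)x_{l,-1}.
\]
Let $w:\bbR\to[0,1]$ be a fixed Lipschitz function that vanishes outside an
interval $[-R,R]$. Define
\begin{gather*}
\wh\psi_i(\beta)=w(t_i)(\wt Y_i-\wh G_i)\,\wh G_i'\,\wh x_i,\\
S_n(\beta)=-\frac1n\sum_{i=1}^n\wh\psi_i(\beta),\qquad
\wh\Omega(\beta)=\frac1n\sum_{i=1}^nw(t_i)(\wh G_i')^2\,\wh x_i\wh x_i^T,
\end{gather*}
where terms with $w(t_i)=0$ are zero. Trimming of this kind is classical
\citep{Ichimura}. WWF have no weight. Their conditions bound the index
(Remark~(a) in Section~\ref{sec:cond}), so their procedure is the case in which
$w=1$ on the range of the index. A reader interested only in their theorem may
read $w(t_i)=1$ throughout.

For constants $k>1$ and $0<r\le1$, let
$\bbB=\{\beta:\beta_1=1,\ \|\beta-\beta_0\|_2\le r,\ \|\beta\|_0\le ks\}$.
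The initial estimator $\wh\beta$ is any solution in $\bbB$ of
$0\in S_n(\beta)+\lambda\,\partial\|\beta_{-1}\|_1$. We use only that
\begin{equation}\label{eq:sol}
\wh\beta\in\bbB,\qquad \|S_n(\wh\beta)\|_\infty\le\lambda .
\end{equation}

\subsection{Debiasing and the Bootstrap}

Write $\wh\Omega=\wh\Omega(\wh\beta)$. For $j=2,\dots,p$, let $\wh\phi_j$ solve
the nodewise Dantzig program
\begin{equation}\label{eq:dantzig}
\text{minimize }\|\phi\|_1\quad\text{subject to}\quad
e_j^T\phi=1,\quad \max_{l\ne j}|e_l^T\wh\Omega\phi|\le\eta .
\end{equation}
Put $\wh\tau_j^2=e_j^T\wh\Omega\wh\phi_j$ and
$\wh\theta_j=\wh\phi_j/\wh\tau_j^2$. The debiased estimator and the bootstrap
statistic for a nonempty group $\kG\subseteq\{2,\dots,p\}$ are
\[
\wt\beta_j=\wh\beta_j-\wh\theta_j^TS_n(\wh\beta),\qquad
T^*=\max_{j\in\kG}\Big|n^{-1/2}\sum_{i=1}^n\xi_i\,\wh\theta_j^T\wh\psi_i(\wh\beta)\Big| .
\]
Here the $\xi_i$ are i.i.d.\ $N(0,1)$ and independent of the data. The critical
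value $c^*_{1-\alpha}$ is the $(1-\alpha)$-quantile of $T^*$ given the data.

\section{Statistical Properties}\label{sec:theory}

For a generic observation put $t_0=x^T\beta_0$ and
$\wt x=x_{-1}-\E(x_{-1}\mid t_0)$, and define
\[
\psi=w(t_0)\,\wt\epsilon\,f_0'(t_0)\,\wt x,\qquad
\Omega=\E\{w(t_0)f_0'(t_0)^2\,\wt x\wt x^T\},\qquad
\theta_j=\Omega^{-1}e_j .
\]
Let $\bar s=\max_j\|\theta_j\|_0$ and $\wt s=\bar s-1$; the latter is the
sparsity parameter of WWF. Let
$\bbV=\{v\in\bbR^{p-1}:\|v\|_2\le1,\ \|v\|_0\le2ks+\wt s\}$ and
$L=\log(p\vee n)$. We write $P_n$ for the sample average.

All results assume conditions (C1)--(C5) of Section~\ref{sec:cond} and the
tuning of WWF:
\begin{equation}\label{eq:tuning}
d_0(sL/n)^{1/5}\le h\le d_0n^{-1/6},\qquad \lambda=d_1h^2,\qquad \eta=d_2h .
\end{equation}
The constants $d_0,d_1>0$ are arbitrary. As in WWF, $r$ is a sufficiently small
constant and $d_2$ a sufficiently large one, and $n$ is large. Constants implied
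by $\lesssim$ and $O(\cdot)$ depend only on $K$, $w$, $k$ and the constants in
the conditions and in \eqref{eq:tuning}. A bound holds \emph{with overwhelming
probability} if, for every fixed $c>0$, it holds with probability at least
$1-e^{-csL}$ for large $n$, with implied constants that may also depend on $c$.

\subsection{Theory for Estimation}\label{sec:est}

The following lemma contains all the nonparametric analysis.

\begin{lemma}[linearization at a fixed index]\label{lem:main}
Fix $\beta\in\bbB$ and $v\in\bbV$, and put $\gamma=\beta_{-1}-\beta_{0,-1}$ and
$\delta=\|\gamma\|_2$. With overwhelming probability:
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item $|v^T\{S_n(\beta)+P_n\psi-\Omega\gamma\}|\lesssim h^3+\delta(h+\delta)$;
\item $|v^T\{\wh\Omega(\beta)-\Omega\}v|\lesssim h+\delta$;
\item $P_n[v^T\{\wh\psi(\beta)-\psi\}]^2\lesssim h+\delta$;
\item $n^{-1}\sum_{l\ne i}K_h(t_i-t_l)\gtrsim1$ for every $i$ with $|t_i|\le R+1$.
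\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:est}
There is an event $\kE$ of probability at least $1-(p\vee n)^{-2}$ on which
every $\wh\beta$ satisfying \eqref{eq:sol} obeys
\[
\|\wh\beta-\beta_0\|_2\lesssim\sqrt s\,h^2,\qquad
\|\wh\beta-\beta_0\|_1\lesssim s\,h^2 .
\]
\end{theorem}

\rem{1} Part (i) of the lemma is used twice. In the direction $\gamma$ it
supplies the curvature needed for Theorem~\ref{thm:est}. In the directions
$e_j$ and $\theta_j$ it supplies the expansion in Theorem~\ref{thm:lin}.

\subsection{Theory for Inference}\label{sec:inf}

\begin{lemma}\label{lem:inv}
If $\wt sh\to0$, then on $\kE$, for all $j$,
\[
\|\wh\theta_j-\theta_j\|_1\lesssim\bar sh,\qquad
\|\Omega\wh\theta_j-e_j\|_\infty\lesssim h .
\]
\end{lemma}

\begin{theorem}\label{thm:lin}
Suppose that $\Delta_{n,p}=sh^3\sqrt n+\wt sh\sqrt{\log p}\to0$. There is a
constant $C$ such that, for all $y\ge1$,
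\[
\Pr\Big(\sqrt n\max_{2\le j\le p}
\big|\wt\beta_j-\beta_{0j}-\theta_j^TP_n\psi\big|>Cy\Delta_{n,p}\Big)
\le p^{-2y}+(p\vee n)^{-2}.
\]
\end{theorem}

The main result is the honesty of the bootstrap.

\begin{theorem}\label{thm:boot}
Suppose that $\Delta_{n,p}\sqrt{\log p}\to0$. Then
\[
\sup_{0<\alpha<1}\Big|\Pr\Big(\sqrt n\max_{j\in\kG}|\wt\beta_j-\beta_{0j}|
\le c^*_{1-\alpha}\Big)-(1-\alpha)\Big|\to0 .
\]
The convergence is uniform over $\kG$ and over all models that satisfy
{\rm(C1)--(C5)} with $\|\beta_0\|_0\le s$ and $\max_j\|\theta_j\|_0\le\wt s+1$.
\end{theorem}

\rem{2} Theorems~\ref{thm:est}--\ref{thm:boot} give Theorems~1--3 of WWF. For
their Theorem~2 take $y=1$; the leading term is the one obtained in their proof.
Their additional condition $\sqrt{\wt s}\,h\log^2p\to0$ is not needed. When
$\kG=\{j\}$, $T^*$ is conditionally the absolute value of a centered normal
variable with variance $P_n\{\wh\theta_j^T\wh\psi(\wh\beta)\}^2$. Thus
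Theorem~\ref{thm:boot} also contains their Corollary~1 on marginal intervals.

\section{Discussion}\label{sec:discuss}

The proof is short mainly because the kernel errors are measured in $L_2(\bbR)$.
In that norm the size of a summand does not depend on where the kernel is
centered, and the bound that gives the rate of convergence also controls the
reuse of the sample.

Two limitations are shared with WWF. First, the results concern sparse solutions
near $\beta_0$ and do not show that an algorithm finds one. Second, without
trimming the density of the index must be bounded below at the observations.
This excludes Gaussian covariates. In Section~\ref{sec:examples}, the untrimmed
example has growing $p$ and fixed $s$, while the example with growing $s$ uses
trimming. We make no claim about the untrimmed estimator under Gaussian design.

\section*{Supplementary material}
\setcounter{section}{0}
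\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section{Notation}

The operator $P$ integrates over a new observation, with the sample held fixed.
For a function $\kappa$ on $\bbR$, put $\kappa_h(\cdot)=h^{-1}\kappa(\cdot/h)$.
Let $\|\varphi\|_h=\|\varphi\|_{L_2}+h\|\varphi'\|_{L_2}$, with Lebesgue measure
on $\bbR$. Since $\sup\varphi^2\le2\|\varphi\|_{L_2}\|\varphi'\|_{L_2}$,
\begin{equation}\label{eq:sup}
\sup|\varphi|\le h^{-1/2}\|\varphi\|_h .
\end{equation}
The bandwidth condition in \eqref{eq:tuning} gives $h\to0$ and
\begin{equation}\label{eq:rates}
sL/n\lesssim h^5,\qquad sL\lesssim 1/h .
\end{equation}
Subtracting one constant from both $\wt Y$ and $f_0$ changes neither $\wh\psi_i$,
$\wh\Omega$, $\psi$ nor the conditions below. We therefore assume $\E\wt Y=0$.

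\section{Regularity Conditions}\label{sec:cond}

For $\beta\in\bbB$ and $v\in\bbV$, put $t=x^T\beta$,
$G_\beta(t)=\E(\wt Y\mid t)$ and $m_\beta(t)=\E(x_{-1}^Tv\mid t)$, with
$G_{\beta_0}=f_0$. The following hold for a constant $M$, for all such $\beta$
and $v$, and for all unit vectors $u\in\bbR^p$.

\begin{enumerate}[label=(C\arabic*)]
\item $\wt\epsilon$ and $x^Tu$ have sub-Gaussian norm at most $M$. Also
$\|\beta_0\|_2\le M$, and $|f_0''|\le M$ on $\bbR$.

\item $\lambda_{\min}(\Omega)\ge1/M$. For Theorem~\ref{thm:boot} only,
$\min_j\E(\theta_j^T\psi)^2\ge1/M$.

\item $K$ is a symmetric, twice differentiable probability density. Each
$\kappa\in\{K,K',K''\}$ is bounded and satisfies
$\int(1+y^2)|\kappa(y)|\,dy<\infty$.

\item $t$ has a density $\pi_\beta\le M$, and $(K_h*\pi_\beta)(t)\ge1/M$ almost
surely on $\{|t|\le R+1\}$. For all $a\in\bbR$,
\[
\E\big[\{1+\wt\epsilon^{\,4}+(x^Tu)^4\}\,|\pi_\beta(t+a)-\pi_\beta(t)|\big]\le M|a| .
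\]

\item On an interval containing the support of $t$, the first two derivatives of
$G_\beta$ and $m_\beta$ are bounded by $M$. Moreover,
\[
\E\{G_\beta'(t)-f_0'(t_0)\}^2+\E\{m_\beta(t)-m_{\beta_0}(t_0)\}^2
\le M(\|\beta-\beta_0\|_2^2+1/n).
\]
\end{enumerate}

By Jensen's inequality $\wt x$ is sub-Gaussian, and by (C5) $f_0'(t_0)$ is
bounded. Hence the eigenvalues of $\Omega$ are bounded above and below, and
$\|\theta_j\|_2\lesssim1$. The variables $e_j^T\psi$ and $\theta_j^T\psi$ are
centered, and each is a product of two sub-Gaussian variables.

\rem{(a)} These conditions follow from (A1)--(A5) of WWF, as we now check.

Under (A4), $\pi_\beta$ is Lipschitz and bounded below at the observed index. An
interval of fixed length around that index therefore has probability bounded
below. Chebyshev's inequality then gives
$\sup_{\beta\in\bbB}|x^T\beta|\le R_0$ almost surely, for a constant $R_0$. Take
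$w=1$ on $[-R_0,R_0]$ and $R=R_0+1$. Our procedure is then exactly theirs.

Condition (C1) follows from (A1), the eigenvalue bound is in (A2)(a), and (C3)
follows from (A3). Condition (C4) follows from (A4) and (C1), since a bounded
$\pi_\beta'$ gives $|\pi_\beta(t+a)-\pi_\beta(t)|\lesssim|a|$ and
$|K_h*\pi_\beta-\pi_\beta|\lesssim h$.

Conditions (A2)(b) and (A5)(a) bound the second derivatives in (C5) on
$[-R_0,R_0]$. They bound the first derivatives at the observed index, and hence
on that interval. The last inequality in (C5) follows by taking expectations in
(A5)(b) and in the square of (A2)(c). If (A5)(b) is read as holding only with
high probability, Chebyshev's inequality for its bounded summands gives the same
conclusion. This is the purpose of the term $1/n$.

Finally, WWF do not list the variance bound in (C2), but their Gaussian
approximation uses it. In proving their Corollary~1 they derive it by taking
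$\epsilon$ independent of $x$ with positive variance. More generally, when
$w(t_0)=1$ it follows from $\E(\epsilon^2\mid x)\ge c>0$, because then
$\E(\theta_j^T\psi)^2\ge4c\,\theta_j^T\Omega\theta_j\ge4c/\lambda_{\max}(\Omega)$.

\rem{(b)} A continuous density on $\bbR$ takes values in $(0,1/M)$ on a nonempty
open set, and that set has positive probability. Thus (A4) of WWF cannot hold as
written. Condition (C4) avoids the problem because it asks for Lipschitz
continuity only in the mean, and for a lower bound only on a bounded interval.
Section~\ref{sec:examples} shows that (C1)--(C5) can be satisfied.

\section{Some useful inequalities and lemmas}\label{sec:tools}

We quote five published results. In (F3)--(F5), $N$ is a centered Gaussian
vector of dimension at most $p$ whose variances lie between two positive
constants, and $H(y)=\Pr(\|N\|_\infty\le y)$.

\begin{enumerate}[label=(F\arabic*)]
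\item If $Z$ takes values in a separable Hilbert space and $\|Z\|\le B$, then
for $y>0$, with probability at least $1-2e^{-y}$,
$\|(P_n-P)Z\|\lesssim(yP\|Z\|^2/n)^{1/2}+By/n$
\citep[Theorem~3.4]{Pinelis}.

\item If $Z$ is real and centered with bounded sub-exponential norm, then
$\Pr(\sqrt n|P_nZ|>y)\le2\exp\{-c\min(y^2,y\sqrt n)\}$ for a constant $c>0$
\citep[Theorem~2.8.1]{Vershynin}.

\item If $Z$ is centered, has the covariance of $N$, and has coordinates of
bounded sub-exponential norm, then
$\sup_y|\Pr(\sqrt n\|P_nZ\|_\infty\le y)-H(y)|\lesssim\{\log^7(pn)/n\}^{1/6}$
\citep[Proposition~2.1]{CCK17}.

\item If $N'$ is centered Gaussian and its covariance is entrywise within
$a\in(0,1]$ of that of $N$, then
$\sup_y|\Pr(\|N'\|_\infty\le y)-H(y)|\lesssim\{a\log^2(2p/a)\}^{1/3}$
\citep[Lemma~3.1]{CCK13}.

\item $H(y+a)-H(y)\lesssim a\sqrt{\log p}$ for all $y$ and $a>0$. This is
Nazarov's inequality \citep[Lemma~A.1]{CCK17}.
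\end{enumerate}

In the next two lemmas $Z$, $V$ and $\zeta\ge1$ are nonrandom functions of one
observation, and $\zeta$ has bounded sub-Gaussian norm.

\begin{alemma}\label{lem:conc}
If $Z$ takes values in a separable Hilbert space and $\|Z\|\le B\zeta^4$, then
with overwhelming probability $\max_i\zeta_i^2\lesssim sL$ and
\[
\|(P_n-P)Z\|\lesssim h^{5/2}(P\|Z\|^2)^{1/2}+Bh^3\lesssim Bh^{5/2}.
\]
\end{alemma}

\begin{proof}
Let $\bar Z=Z\,1\{\zeta^2\le CsL\}$. Given $c$, choose $C$ so large that
$\max_i\zeta_i^2\le CsL$ with probability at least $1-e^{-csL}/2$, and that
$P\|Z-\bar Z\|\lesssim B/n$. Apply (F1) to $\bar Z$ with $y$ a multiple of $sL$.
The resulting bound is of order $(sL\,P\|Z\|^2/n)^{1/2}+B(sL)^3/n$. Now use
\eqref{eq:rates}.
\end{proof}

\begin{alemma}\label{lem:dual}
Fix $\beta$, put $t=x^T\beta$, and let $V$ be real with $|V|\lesssim\zeta^2$.
Each of the following holds with overwhelming probability.
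\begin{enumerate}[label={\rm(\alph*)},itemsep=0pt]
\item For a fixed $\kappa\in L_2$,
$\|(P_n-P)V\kappa_h(\cdot-t)\|_{L_2}\lesssim h^2\|\kappa\|_{L_2}$.
\item Simultaneously for all compactly supported Lipschitz functions $\varphi$,
\[
|(P_n-P)V\varphi(t)|\lesssim h^2\|\varphi\|_h .
\]
\end{enumerate}
\end{alemma}

\begin{proof}
The element $V\kappa_h(\cdot-t)$ of $L_2$ has norm
$h^{-1/2}|V|\,\|\kappa\|_{L_2}$, so (a) follows from Lemma~\ref{lem:conc}. For
(b), take $\kappa(y)=e^{-y}1\{y\ge0\}$. Integration by parts gives
\[
\varphi(t)=\int\kappa_h(\tau-t)\{\varphi(\tau)-h\varphi'(\tau)\}\,d\tau .
\]
Hence $(P_n-P)V\varphi(t)$ is the inner product of $\varphi-h\varphi'$ with the
function in (a). Apply the Cauchy--Schwarz inequality.
\end{proof}

The event in (b) does not depend on $\varphi$, so $\varphi$ may depend on the
sample.

\section{Proofs of results in Section~\ref{sec:est}}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
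Write $Y=\wt Y$, $X=x_{-1}^Tv$, $\pi=\pi_\beta$, $G=G_\beta$, $m=m_\beta$ and
$m_0=m_{\beta_0}$. As functions of an observation, $w$ means $w(t)$ and $w_0$
means $w(t_0)$. The variable
\[
\zeta=1+|\wt\epsilon|+|X|+|t_0|+|t-t_0|/\delta\qquad(0/0=0)
\]
has bounded sub-Gaussian norm. We apply the lemmas of Section~\ref{sec:tools} a
fixed number of times and work on the intersection of the resulting events. In
particular $\max_i\zeta_i\lesssim sL$ and $P_n\zeta^4\lesssim1$.

The functions $G$ and $m$ are Lipschitz on the support of $t$ and have bounded
means, so $|G(t)|+|m(t)|\lesssim1+|t|$. The same holds at $\beta_0$. Thus
$|Y|\lesssim\zeta$, and the triples
\[
q=\big(G(t),G'(t),m(t)\big),\qquad q^0=\big(f_0(t_0),f_0'(t_0),m_0(t_0)\big)
\]
are $O(\zeta)$ with bounded middle coordinates. For any triple $a$ put
\[
\Psi(a)=(Y-a_1)\,a_2\,(X-a_3),\qquad \Gamma(a)=a_2^2\,(X-a_3)^2 .
\]
Then $v^T\psi=w_0\Psi(q^0)$ and $v^T\Omega v=Pw_0\Gamma(q^0)$.

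\medskip\noindent\emph{Step 1: five kernel averages.}
Define functions from $\bbR$ to $\bbR^5$ by
\[
\wh U(\tau)=P_n\Big(K_h(\tau-t)\,(1,Y,X),\ (K')_h(\tau-t)\,(1,Y)\Big),\qquad
U(\tau)=\E\wh U(\tau).
\]
The function $h\wh U'$ has the same form, with $K',K''$ in place of $K,K'$. By
(C3), $\pi\le M$ and the linear growth of $G$ and $m$, we have
$|U|+h|U'|\lesssim1$ on $[-R-1,R+1]$. Lemma~\ref{lem:dual}(a) and \eqref{eq:sup}
give
\begin{equation}\label{eq:U}
\|\wh U-U\|_h\lesssim h^2,\qquad \sup|\wh U-U|\lesssim h^{3/2}.
\end{equation}
Let $\wh U^{(i)}$ be $\wh U(t_i)$ with its $i$th summand deleted. By
\eqref{eq:rates},
\begin{equation}\label{eq:loo}
|\wh U^{(i)}-\wh U(t_i)|\lesssim\zeta_i/(nh)\lesssim h^4 .
\end{equation}
Since $U_1=K_h*\pi$, these bounds and (C4) prove (iv).

By the quotient rule, $(\wh G_i,\wh G_i',X_i-v^T\wh x_i)=Q(\wh U^{(i)})$, where
\[
Q(u)=\Big(\frac{u_2}{u_1},\ \frac{u_1u_5-u_2u_4}{hu_1^2},\ \frac{u_3}{u_1}\Big).
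\]
At observations of positive weight, $U(t)$, $\wh U(t)$ and $\wh U^{(i)}$ lie
almost surely in a fixed compact subset of $\{u_1>0\}$. Multiply $Q$ by a smooth
cutoff that equals one on this set and has compact support in $\{u_1>0\}$. No
weighted quantity changes, and $Q_1$, $hQ_2$, $Q_3$ become fixed smooth functions
of compact support on $\bbR^5$. Put $\wh q=Q(\wh U(t))$ and $\bar q=Q(U(t))$. By
\eqref{eq:U} and $\pi\le M$,
\begin{equation}\label{eq:stoch}
|\wh q_1-\bar q_1|+h|\wh q_2-\bar q_2|+|\wh q_3-\bar q_3|
\quad\text{is $O(h^{3/2})$ uniformly and $O(h^2)$ in $L_2(P)$.}
\end{equation}

\medskip\noindent\emph{Step 2: reuse of the sample.}
Let $F$ be a fixed smooth function of compact support on $\bbR^5$, and put
$\varphi(\tau)=w(\tau)\{F(\wh U(\tau))-F(U(\tau))\}$. The functions $w$, $F$ and
$\nabla F$ are bounded and Lipschitz, and $h|U'|\lesssim1$ on $[-R,R]$. The chain
rule therefore gives
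\[
|\varphi|+h|\varphi'|\lesssim|\wh U-U|+h|\wh U'-U'| .
\]
So $\|\varphi\|_h\lesssim h^2$, and Lemma~\ref{lem:dual}(b) gives
$(P_n-P)V\varphi(t)=O(h^4)$ for $V\in\{1,X,Y,XY,X^2\}$.

Both $h\Psi(Q(u))$ and $h^2\Gamma(Q(u))$ are sums of at most four terms of the
form $VF(u)$. By \eqref{eq:loo}, replacing $\wh U^{(i)}$ by $\wh U(t_i)$ changes
the weighted sample average of such a term by $O(h^4)$. Dividing by $h$ and by
$h^2$ respectively, we obtain
\begin{align}
-v^TS_n(\beta)&=Pw\Psi(\wh q)+(P_n-P)w\Psi(\bar q)+O(h^3),\label{eq:S}\\
v^T\wh\Omega(\beta)v&=Pw\Gamma(\wh q)+(P_n-P)w\Gamma(\bar q)+O(h^2).\label{eq:Om}
\end{align}
The operator $P_n-P$ now acts only on nonrandom functions.

\medskip\noindent\emph{Step 3: smoothing bias.}
Put
\[
b=h+\int(1+|y|)\{K(y)+|K'(y)|\}\,|\pi(t-hy)-\pi(t)|\,dy .
\]
By (C3) and (C4), $b\lesssim1$, $P\zeta^4b\lesssim h$ and
$|U_1(t)-\pi(t)|\le b$. For $\kappa\in\{K,K'\}$, Taylor's formula gives
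\[
J_\kappa:=\int\kappa(y)\{G(t-hy)-G(t)\}\pi(t-hy)\,dy
=-hG'(t)\pi(t)\int y\kappa(y)\,dy+O(hb).
\]
Here $\int yK=0$ and $\int yK'=-1$. With all functions evaluated at $t$, we have
$J_K=U_2-GU_1$ and $J_{K'}=U_5-GU_4$. Hence, on $\{w>0\}$,
\begin{equation}\label{eq:bias}
\bar q_1-q_1=\frac{J_K}{U_1}=O(hb),\qquad
\bar q_2=\frac{U_1J_{K'}-U_4J_K}{hU_1^2}=q_2+O(b),\qquad
\bar q_3-q_3=O(hb).
\end{equation}
The last relation is the first with $m$ in place of $G$.

Taylor's formula also gives
\begin{equation}\label{eq:taylor}
f_0(t)-f_0(t_0)=f_0'(t_0)\,x_{-1}^T\gamma+O(\delta^2\zeta^2).
\end{equation}
As $G(t)$ is the best mean-square approximation of $f_0(t_0)$ by a function of
$t$, it follows that
$P(q_1-q_1^0)^2\le P\{f_0(t)-f_0(t_0)\}^2\lesssim\delta^2$. Condition (C5)
bounds the other two coordinates of $q-q^0$. Collect the errors in
\[
D=\delta\zeta+b+|q-q^0|,\qquad \wh D=D+|\wh q-\bar q| .
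\]
The Cauchy--Schwarz inequality and \eqref{eq:stoch} yield
\begin{equation}\label{eq:D}
P\zeta^4D\lesssim h+\delta,\qquad P\zeta^4\wh D\lesssim h+\delta .
\end{equation}
We have $|w-w_0|\lesssim D$. On $\{w>0\}$ we also have $|\bar q-q^0|\lesssim D$
and $|\wh q-q^0|\lesssim\wh D$, while $\bar q-q$ and $\wh q-q$ are bounded.
Changing one factor at a time gives
\begin{align}
|w\Psi(\bar q)-w_0\Psi(q^0)|&\lesssim\zeta^2\min(1,D),\label{eq:a}\\
|w\Gamma(\wh q)-w_0\Gamma(q^0)|&\lesssim\zeta^2\wh D,\label{eq:b}\\
|w\wh q_2(X-q_3)-w_0q^0_2(X-q^0_3)|&\lesssim\zeta\wh D .\label{eq:c}
\end{align}

\medskip\noindent\emph{Step 4: conclusion.}
In \eqref{eq:Om}, the first term is $v^T\Omega v+O(h+\delta)$ by \eqref{eq:b}
and \eqref{eq:D}. The second is $O(h^{5/2})$ by Lemma~\ref{lem:conc}. This proves
(ii).

Let $Z=w\Psi(\bar q)-v^T\psi$. By \eqref{eq:a} and \eqref{eq:D},
$|Z|\lesssim\zeta^2$ and $PZ^2\lesssim h+\delta$. Lemma~\ref{lem:conc}, applied
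to $Z^2$ and to $Z$, gives
\begin{equation}\label{eq:Z}
P_nZ^2\lesssim h+\delta,\qquad
|(P_n-P)Z|\lesssim h^{5/2}(h+\delta)^{1/2}\le h^2(h+\delta).
\end{equation}
By \eqref{eq:U} and \eqref{eq:loo}, $|Q(\wh U^{(i)})-Q(U(t_i))|\lesssim h^{1/2}$.
So $v^T\wh\psi_i(\beta)$ is within $O(h^{1/2}\zeta_i^2)$ of the value of
$w\Psi(\bar q)$ at observation $i$. With \eqref{eq:Z}, this proves (iii).

Since $P\psi=0$, \eqref{eq:S} and \eqref{eq:Z} reduce (i) to the claim
\[
Pw\Psi(\wh q)=-v^T\Omega\gamma+O\{h^3+\delta(h+\delta)\}.
\]
Split $X-\wh q_3$ as $(q_3-\wh q_3)+(X-q_3)$. Under $P$, $\wh q$ is a function of
$t$. In the first part we may therefore replace $Y$ by $q_1=\E(Y\mid t)$. In the
second we may replace $Y$ by $f_0(t_0)=\E(Y\mid x)$, and then $\wh q_1$ by
$f_0(t)$, because $\E(X-q_3\mid t)=0$. This gives the identity
\[
Pw\Psi(\wh q)=P\big[w\wh q_2(q_1-\wh q_1)(q_3-\wh q_3)\big]
-P\big[w\wh q_2(X-q_3)\{f_0(t)-f_0(t_0)\}\big].
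\]
By \eqref{eq:stoch} and \eqref{eq:bias}, the first expectation is
$O(h^4+h^2Pb^2)=O(h^3)$. By \eqref{eq:taylor}, \eqref{eq:c} and \eqref{eq:D}, the
second is
\[
P\big[w_0f_0'(t_0)^2\,(v^T\wt x)\,x_{-1}^T\gamma\big]+O\{\delta(h+\delta)\}.
\]
The leading term equals $v^T\Omega\gamma$, since $\E(\wt x\mid t_0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $\kN\subset\bbB$ be a Euclidean $n^{-a}$-net of $\bbB$, where $a$ is a large
absolute constant. Counting supports and covering a ball on each, we can take
$\log|\kN|\lesssim sL$. Put $\kD=\{e_j,\theta_j:2\le j\le p\}$. Let $\kE$ be the
event on which the following hold.
\begin{itemize}[itemsep=0pt]
\item Lemma~\ref{lem:main} holds at every $\beta\in\kN$, in the normalized
directions $\beta_{-1}-\beta_{0,-1}$, $v$ and $v\pm e_l$, for $v\in\kD$ and
$2\le l\le p$. All these directions lie in $\bbV$.
\item $\max_i(\|x_i\|_\infty+|\wt Y_i|)\le n$, and
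\begin{equation}\label{eq:oracle}
\|P_n\psi\|_\infty\lesssim h^{5/2},\qquad
\max_{v,v'\in\kD}|(P_n-P)(v^T\psi)(v'^T\psi)|\lesssim h^{5/2}.
\end{equation}
\end{itemize}
By Lemmas~\ref{lem:main} and~\ref{lem:conc}, this is an intersection of
$e^{O(sL)}$ events of overwhelming probability. With suitable constants,
$\Pr(\kE)\ge1-(p\vee n)^{-2}$. These constants do not depend on $r\le1$.

Work on $\kE$ and choose $\beta\in\kN$ within $n^{-a}$ of $\wh\beta$. Each index
moves by at most $\sqrt{2ks}\,n^{1-a}$ when $\beta$ is replaced by $\wh\beta$.
If observation $i$ has positive weight at either point, then
$|x_i^T\beta|\le R+1$, so Lemma~\ref{lem:main}(iv) bounds its denominator below.
Its contribution to an entry of $S_n$ or $\wh\Omega$ is a fixed polynomial in its
weight, its data, its leave-one-out kernel averages and the reciprocal of that
denominator. These quantities are $O(n^3)$. They move by $O(n^{6-a})$, because
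$w$, $K$ and $K'$ are Lipschitz and $1/h\le n$. So for $a$ large enough,
\begin{equation}\label{eq:round}
\text{all entries of }\ \wh\psi_i(\wh\beta)-\wh\psi_i(\beta)\ \text{ and }\
\wh\Omega(\wh\beta)-\wh\Omega(\beta)\ \text{ are }O(n^{-2}).
\end{equation}
In particular $\|S_n(\beta)+P_n\psi\|_\infty\lesssim h^2$, by \eqref{eq:sol} and
\eqref{eq:oracle}.

Define $\gamma$ and $\delta$ from this $\beta$, and suppose $\delta>0$. The
vector $v=\gamma/\delta$ has $\|v\|_1\le\sqrt{(k+1)s}$, so
Lemma~\ref{lem:main}(i) gives
\[
\delta/M\le v^T\Omega\gamma\le C\sqrt s\,h^2+C\delta(h+r).
\]
If $r\le1/(4CM)$ and $n$ is large, the last term is at most $\delta/(2M)$. Hence
$\delta\lesssim\sqrt s\,h^2$, and the same bound holds for
$\|\wh\beta-\beta_0\|_2$. The $\ell_1$ bound follows because $\wh\beta-\beta_0$
has at most $(k+1)s$ nonzero entries.
\end{proof}

\section{Proofs of results in Section~\ref{sec:inf}}

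Throughout this section $\bar sh\to0$. Put
$\wh\gamma=\wh\beta_{-1}-\beta_{0,-1}$, $\wh\psi=\wh\psi(\wh\beta)$ and
$\rho=S_n(\wh\beta)+P_n\psi-\Omega\wh\gamma$. The net point in the preceding
proof has $\delta\lesssim\sqrt s\,h^2\lesssim h$. Use Lemma~\ref{lem:main} at
that point, polarize (ii), and return to $\wh\beta$ by \eqref{eq:round}. The
rounding error is negligible, since $\|v\|_1\lesssim\sqrt{\bar s}\le n$ for
$v\in\kD$. Thus on $\kE$, for all $v\in\kD$,
\begin{equation}\label{eq:three}
|v^T\rho|\lesssim\sqrt s\,h^3,\qquad
\|(\wh\Omega-\Omega)v\|_\infty\lesssim h,\qquad
P_n\{v^T(\wh\psi-\psi)\}^2\lesssim h .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Put $\tau_j^2=1/(e_j^T\theta_j)$ and $\phi_j=\tau_j^2\theta_j$. Then $\tau_j^2$
is bounded above and below, $e_j^T\phi_j=1$, and $\Omega\phi_j=\tau_j^2e_j$. By
\eqref{eq:three}, $\phi_j$ is feasible in \eqref{eq:dantzig} when $d_2$ is large.

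Let $u=\wh\phi_j-\phi_j$, so that $u_j=0$. As
$\|\wh\phi_j\|_1\le\|\phi_j\|_1$, at least half of the $\ell_1$ norm of $u$ lies
on the support of $\phi_j$. Hence $\|u\|_1\le2\sqrt{\bar s}\,\|u\|_2$. Both
vectors are feasible, and the entries of $\wh\Omega-\Omega$ are $O(h)$, so
\[
\|u\|_2^2/M\le u^T\Omega u\le2\eta\|u\|_1+Ch\|u\|_1^2
\le4\eta\sqrt{\bar s}\,\|u\|_2+4C\bar sh\|u\|_2^2 .
\]
Since $\bar sh\to0$, we get $\|u\|_2\lesssim\sqrt{\bar s}\,h$ and
$\|u\|_1\lesssim\bar sh$. It follows that
\[
\|(\wh\Omega-\Omega)\wh\phi_j\|_\infty\lesssim h(1+\|u\|_1)\lesssim h,\qquad
|\wh\tau_j^2-\tau_j^2|\lesssim h+|e_j^T\Omega u|\lesssim\sqrt{\bar s}\,h .
\]
In particular $\wh\tau_j^2$ is bounded below. The first claim now follows from
$\wh\theta_j-\theta_j=\wh\tau_j^{-2}u+(\wh\tau_j^{-2}-\tau_j^{-2})\phi_j$ and
$\|\phi_j\|_1\lesssim\sqrt{\bar s}$. The second follows from
$\|\wh\Omega\wh\theta_j-e_j\|_\infty\le\eta/\wh\tau_j^2$ and the last display.
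\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
By the definitions of $\wt\beta_j$ and $\rho$,
\[
\wt\beta_j-\beta_{0j}-\theta_j^TP_n\psi
=(\wh\theta_j-\theta_j)^T(P_n\psi-\rho)+(e_j-\Omega\wh\theta_j)^T\wh\gamma
-\theta_j^T\rho .
\]
On $\kE$, Theorem~\ref{thm:est}, Lemma~\ref{lem:inv} and \eqref{eq:three} bound
the right side by a multiple of $\bar sh\|P_n\psi\|_\infty+sh^3$. By (F2), a
union bound and $\log p\le n$, we have
$\sqrt n\|P_n\psi\|_\infty\le Cy\sqrt{\log p}$ with probability at least
$1-p^{-2y}$. Finally, \eqref{eq:rates} gives $h\sqrt{\log p}\lesssim h^3\sqrt n$,
so $\bar sh\sqrt{\log p}\lesssim\Delta_{n,p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
By \eqref{eq:rates},
$h\log^2p\lesssim nh^6\log p\le\Delta_{n,p}^2\log p\to0$. Consequently
\begin{equation}\label{eq:logs}
\log p\lesssim h^{-1/2}\lesssim n^{1/10},\qquad (h^{1/2}+\bar sh)\log p\to0 .
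\end{equation}
Let $N$ be centered Gaussian with the covariance of
$(\theta_j^T\psi)_{j\in\kG}$, and let $H$ be the distribution function of
$\|N\|_\infty$. By (F5), a distribution function that is uniformly within $o(1)$
of $H$ remains so when the variable is perturbed by $o_P(1/\sqrt{\log p})$.

Put $T=\sqrt n\max_{j\in\kG}|\wt\beta_j-\beta_{0j}|$. By Theorem~\ref{thm:lin},
$T$ is such a perturbation of $\sqrt n\max_{j\in\kG}|\theta_j^TP_n\psi|$. So (F3)
and \eqref{eq:logs} give
\begin{equation}\label{eq:T}
\sup_y|\Pr(T\le y)-H(y)|\to0 .
\end{equation}

Next condition on a sample in $\kE$, and put
$T_0^*=\max_{j\in\kG}|n^{-1/2}\sum_i\xi_i\theta_j^T\psi_i|$. By
\eqref{eq:oracle} and (F4), its conditional distribution function is uniformly
within $o(1)$ of $H$. Write $\|\cdot\|_n$ for the $L_2(P_n)$ norm. By
\eqref{eq:oracle} and \eqref{eq:three}, $\max_l\|e_l^T\wh\psi\|_n\lesssim1$, and
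therefore
\[
\|\wh\theta_j^T\wh\psi-\theta_j^T\psi\|_n
\le\|\theta_j^T(\wh\psi-\psi)\|_n
+\|\wh\theta_j-\theta_j\|_1\max_l\|e_l^T\wh\psi\|_n
\lesssim h^{1/2}+\bar sh .
\]
The difference $|T^*-T_0^*|$ is at most the largest absolute value of $|\kG|$
centered normal variables with these standard deviations. Its conditional mean is
$O\{(h^{1/2}+\bar sh)\sqrt{\log p}\}$, which is $o(1/\sqrt{\log p})$ by
\eqref{eq:logs}. Hence there are nonrandom $a_n\to0$ such that, on $\kE$,
\[
\sup_y|\Pr(T^*\le y\mid\text{data})-H(y)|\le a_n .
\]

Since $H$ is continuous, this implies $|H(c^*_{1-\alpha})-(1-\alpha)|\le a_n$ for
all $\alpha$. Thus, on $\kE$,
\[
H(T)<1-\alpha-a_n\ \Longrightarrow\ T\le c^*_{1-\alpha}\ \Longrightarrow\
H(T)\le1-\alpha+a_n .
\]
By \eqref{eq:T}, the two outer events have probability $1-\alpha+o(1)$, uniformly
in $\alpha$. Also $\Pr(\kE)\to1$. Every bound depends on the model only through
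$n,p,s,\wt s,h$ and the fixed constants, which gives the stated uniformity.
\end{proof}

\section{Examples satisfying the regularity conditions}\label{sec:examples}

These examples are not used in the proofs. In both, $g$ is bounded,
$\epsilon\sim N(0,1)$ is independent of $x$, and $K$ is the normal density.
Conditions (C1) and (C3) are then immediate.

\paragraph{Example 1} (No trimming). Fix $s$ and the nonzero entries of
$\beta_0$, and let $f_0(t)=t$. Let $x_1,z_2,\dots,z_p$ be independent and uniform
on $[-1,1]$, and put $x_j=c(1-x_1^2)z_j$. Choose $c>0$ so small that
$a=c\,z^T\beta_{-1}$ lies in $[-1/4,1/4]$ for all $\beta\in\bbB$. The map
$x_1\mapsto t=x_1+a(1-x_1^2)$ is a bijection of $[-1,1]$, and its inverse
$\chi(t,a)$ is smooth in both arguments. Take $w=1$ on $[-1,1]$.

Given $z$, the index has density $\partial_t\chi/2\in[1/3,1]$. So on $[-1,1]$,
\[
\pi_\beta=\tfrac12\E_z\partial_t\chi,\qquad
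\E\{F(x_1,z)\mid t\}=\frac{\E_z\{F(\chi,z)\,\partial_t\chi\}}{\E_z\partial_t\chi}.
\]
Differentiate under $\E_z$ and use $\E(z^Tu)^2\le\|u\|_2^2$. This shows that
$\pi_\beta$, $G_\beta$, $m_\beta$ and their first two derivatives are bounded on
$[-1,1]$ and Lipschitz in $\beta$, uniformly in $p$. This gives (C5). The
conditional fourth moments given $t$ are bounded, $\pi_\beta$ has bounded
variation on $\bbR$, and $K_h*\pi_\beta\ge1/7$ on $[-1,1]$ for small $h$. This
gives (C4).

The matrix $\Omega$ is block diagonal. Off the support of $\beta_0$ it is a fixed
positive multiple of the identity. On the support it is a fixed matrix, which is
positive definite because $x$ has a density. So $\wt s\le s$, and (C2) follows as
in Remark~(a).

\paragraph{Example 2} (Gaussian covariates). Let $x\sim N(0,I_p)$, let
$\|\beta_0\|_2$ and $f_0''$ be bounded, and let $f_0'$ lie between two positive
constants. Take any $w\not\equiv0$. The index is normal with variance bounded
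above and below, so (C4) holds. With $N_1\sim N(0,1)$,
\[
m_\beta(t)=t\,\beta_{-1}^Tv/\|\beta\|_2^2,\qquad
G_\beta(t)=\E_{N_1} f_0(at+\sigma N_1).
\]
Here $a=\beta^T\beta_0/\|\beta\|_2^2$ and $\sigma=\|\beta_0-a\beta\|_2$. Both
$|a-1|$ and $\sigma$ are at most $\|\beta-\beta_0\|_2$, and (C5) follows. Since
$\wt x$ is independent of $t_0$,
\[
\Omega=\E\{w(t_0)f_0'(t_0)^2\}\,(I+\beta_{0,-1}\beta_{0,-1}^T)^{-1},
\]
and $\E\psi\psi^T$ dominates a fixed positive multiple of $\Omega$. So (C2) holds
and $\wt s\le s$.

\medskip
In both examples, with $h=d_0(sL/n)^{1/5}$, the rate conditions of
Theorem~\ref{thm:boot} hold whenever $s^{16}L^{11}=o(n)$.

\end{document}
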